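\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{label=\textup{(\alph*)},nosep,leftmargin=*}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\du}{\mathrm{d}}
\newcommand{\Uad}{U_{\mathrm{ad}}}
\newcommand{\Vad}{V_{\mathrm{ad}}}
\newcommand{\Eval}{\mathcal{E}_{\mathrm{val}}}
\newcommand{\Esaa}{\mathcal{E}_{\mathrm{saa}}}
\newcommand{\Emin}{\mathcal{E}_{\mathrm{min}}}

\title{Worst-Case Sample Complexity of Risk-Neutral Control of the
Steady Burgers' Equation at Small Viscosity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

{\small
\noindent\textbf{Abstract.}
The sample average approximation (SAA) is known to be consistent for
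risk-neutral control of the steady Burgers' equation. We determine how many
samples it needs in the worst case. We consider a small constant viscosity
$\kappa$, the target state $1$, and all closed, convex feasible sets and bounded
random forcings for which the right-hand side has $L^1$-norm at most $B$.
With $N\ge\kappa^{-2}$ samples, the worst expected suboptimality of SAA solutions
and the worst expected error of SAA optimal values are both
\[
2\max\{\sqrt{B}-8\kappa\ln N,\,0\}+O(\sqrt{\kappa}).
\]
The same formula gives the minimax suboptimality over all sample-based methods.
Hence the required sample size is exponential in $1/\kappa$, although the
tracking term is bounded uniformly in $\kappa$. For antisymmetric controls, we
also prove an exponential lower bound, without a sharp constant, when the forcing
is small and smooth. There, SAA solutions can remain far from the true solution
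even if the risk-neutral objective is strongly convex.

\medskip
\noindent\textbf{AMS subject classifications.}
65C05, 90C15, 90C60, 49J55, 34E15, 62C20
}

\section{Introduction}
\label{sec:intro}

In risk-neutral optimization with partial differential equations (PDEs), one
control is chosen to minimize the mean of a cost that depends on random inputs.
The sample average approximation (SAA) replaces the mean by an average over $N$
independent samples \cite[Chap.~5]{Shapiro2014}. Every sample adds a PDE to the
optimization problem, so the practical value of the method depends on how large
$N$ has to be.

Milz \cite{Milz2023} proved that SAA optimal values and solutions are consistent
for a class of problems with nonlinear PDEs. One of the three applications in
that paper is the steady Burgers' equation, a standard test problem in the field
\cite{Kouri2013,Kouri2016}. The proof confines the SAA solutions to a compact set
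whose size is given by a bound on the adjoint state. For Burgers' equation with
viscosity $\kappa$, the bound in \cite[Sect.~4.2]{Milz2023} has the order
$\exp(C/\kappa^2)$. However, the states are bounded uniformly in $\kappa$. The
cost of any one control can therefore be estimated with error $C/\sqrt N$ at every
viscosity. It is natural to ask whether the consistency theorem can be made
uniform in $\kappa$, or at least quantitative with a polynomial dependence on
$1/\kappa$.

We show that neither is possible, and we identify the correct dependence. Our
problems have constant viscosity, the target state $1$, and right-hand sides with
$L^1$-norm at most $B$. We take the worst case over the feasible set and the
distribution of the forcing. If $N=\lceil\eu^{t/\kappa}\rceil$ with $t>0$, then
the error of the SAA method tends to $2\max\{\sqrt B-8t,0\}$ as $\kappa\to0$, and
no sample-based method attains a smaller suboptimality in the limit
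(Theorem~\ref{thm:main}). Beyond the threshold $\exp(\sqrt B/(8\kappa))$, the
Monte Carlo rate holds up to a power of $\kappa$ (Theorem~\ref{thm:rate}). A
second construction uses a fixed set of antisymmetric controls and small, smooth
forcings. It gives a strongly convex risk-neutral problem whose SAA solutions
stay, with high probability, at a fixed distance from the true solution for all
$N\le\eu^{c/\kappa}$ (Theorem~\ref{thm:smooth}).

The lower bounds use a shock that is balanced at the center of the domain. We add
small bumps to the control and to the forcing. The quadratic term in the equation
detects whether two bumps overlap, and the shock moves left or right accordingly.
In this way one control can store a separate decision for each of exponentially
many scenarios. The matching upper bound rests on an inequality showing that the
distance between two states and the exponent of their sensitivity cannot both be
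large (Lemma~\ref{lem:tradeoff}).

The results of \cite{Milz2023} have been extended in several directions.
Consistency for risk-averse problems is proved in \cite{MilzSurowiec}. Sample size
estimates for critical points are given in \cite{MilzUlbrich} for semilinear PDEs
and in \cite{MilzWalter} for composite problems. The rate $N^{-1/2}$ for optimal
values is established in \cite{Roemisch} for linear elliptic PDEs and in
\cite{Melnikov,Aronna} for ordinary differential equations. These are upper
bounds whose constants depend on stability estimates. They leave open whether a
large stability constant actually forces a large sample. Our proof of
Theorem~\ref{thm:rate} follows the metric entropy approach of
\cite{MilzUlbrich,Melnikov}, and its new ingredient is the stability estimate.
For strongly convex integrands, optimal dimension-free bounds are known
\cite{MilzConvex}. Lower bounds for the SAA method in high dimensions have been
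obtained with integrands designed for that purpose \cite{Shalev,Feldman}. Here the
PDE and the tracking functional are prescribed. We are not aware of an earlier
lower bound that relates the sample size for this problem to the viscosity.

Several ideas that we use are classical. The Cole--Hopf transformation
\cite{Hopf,Cole} turns the state equation into an eigenvalue problem. The
exponential sensitivity of viscous shocks is studied in \cite{Kreiss,Garbey}, and
its effect on uncertainty propagation in \cite{Xiu}. In the eigenvalue problem it
appears as the instability of a double-well ground state \cite{Jona,Simon}, and
Lemma~\ref{lem:tip} is a quantitative version of that effect. Our minimax
arguments average over hidden labels, as is standard in statistical learning
\cite[Chap.~14]{Devroye}.

\subsection*{Outline}
Section~\ref{sec:notation} collects notation and facts about the state equation.
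Section~\ref{sec:problem} states the main results and proves the upper bounds.
Section~\ref{sec:examples} constructs the examples that give the lower bounds.
Section~\ref{sec:discussion} describes the scope of the results.

\section{Notation and Preliminaries}
\label{sec:notation}

Function spaces are taken over $(0,1)$, the norm of $L^p$ is $\|\cdot\|_p$, and
integrals without limits extend over $(0,1)$. We write $t_+=\max\{t,0\}$ and
\[
(If)(x)=\int_0^x f,\qquad (Rf)(x)=-f(1-x).
\]
We call $f$ antisymmetric if $Rf=f$. On $L^2$ we use the weak norm
\[
|f|_*=|(I^2f)(1)|+|(I^3f)(1)|+\|I^4f\|_\infty .
\]

We need two published results. First, for $k\in\mathbb N$ and
$\varepsilon\in(0,1]$, the unit ball of $H^k$ can be covered by
$\exp(C_k\varepsilon^{-1/k})$ balls of radius $\varepsilon$ in the supremum norm
\cite[Thm.~5.2]{Birman}. Second, let $\mathscr H$ be a class of measurable
functions with values in $[0,M]$ and with finite covering numbers
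$\mathcal N(\varepsilon)$ in the supremum norm. If $\xi^1,\xi^2,\ldots$ are
independent copies of $\xi$, then
\begin{equation}
\label{eq:dudley}
\E\sup_{\varphi\in\mathscr H}
\Big|\frac1N\sum_{i=1}^N\varphi(\xi^i)-\E[\varphi(\xi)]\Big|
\le\frac{C}{\sqrt N}\int_0^M\sqrt{\ln(2\mathcal N(\varepsilon))}\,\du\varepsilon
\end{equation}
with a universal constant $C$ \cite[Thm.~2.14.1]{Vaart}.

For $\kappa\in(0,1]$ and $f\in L^2$, the state equation is
\begin{equation}
\label{eq:state}
-\kappa y''+yy'=f\quad\text{in }(0,1),\qquad y(0)=y(1)=0 .
\end{equation}
The next lemma shows that it has exactly one solution $S(f)$. We define
\[
G(f)=\tfrac12\|S(f)\|_2^2,\qquad T(f)=\int S(f),
\]
and the tracking cost
\begin{equation}
\label{eq:J}
J(f)=\tfrac12\|S(f)-1\|_2^2=\tfrac12+G(f)-T(f).
\end{equation}
We also define
\begin{equation}
\label{eq:rayleigh}
\lambda(f)=\min_{\varphi\in H^1,\ \|\varphi\|_2=1}
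\int\big(2\kappa^2(\varphi')^2+(If)\varphi^2\big),
\qquad Q_f=If-\lambda(f).
\end{equation}

\begin{lemma}
\label{lem:state}
Let $f,g\in L^2$.
\begin{enumerate}
\item Equation \eqref{eq:state} has a unique weak solution $y=S(f)\in H_0^1$.
It belongs to $H^2$, and with $\phi_f=\exp(-Iy/(2\kappa))$ we have
\begin{equation}
\label{eq:riccati}
-\kappa y'+\tfrac12y^2=Q_f,\qquad
2\kappa^2\phi_f''=Q_f\phi_f,\qquad \phi_f'(0)=\phi_f'(1)=0 .
\end{equation}
A multiple of $\phi_f$ attains the minimum in \eqref{eq:rayleigh}.
\item The function $Q_f$ has a zero. Moreover, $\|y\|_\infty^2\le2\|f\|_1$ and
$\kappa\|y'\|_\infty\le2\|f\|_1$.
\item The function $G$ is convex, and
$|G(f)-G(g)|\le\|Q_f-Q_g\|_\infty\le2\|I(f-g)\|_\infty$.
\item We have $G(Rf)=G(f)$ and $T(Rf)=-T(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A weak solution lies in $H^2$. Integration gives
$-\kappa y'+y^2/2=If-\lambda$ for some constant $\lambda$. The substitution
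$y=-2\kappa\phi'/\phi$ identifies these solutions with the positive Neumann
eigenfunctions of $-2\kappa^2\phi''+(If)\phi=\lambda\phi$, up to a factor. By
Sturm--Liouville theory, the lowest eigenvalue is simple, and it is the only one
with a positive eigenfunction.

(b) By \eqref{eq:rayleigh}, $\min If\le\lambda(f)\le\max If$. Hence $Q_f$ has a
zero and $\|Q_f\|_\infty\le\|f\|_1$. At a nonzero extremum of $y$ we have
$y^2/2=Q_f$. Both bounds now follow from \eqref{eq:riccati}.

(c) Integrating the first equation in \eqref{eq:riccati} gives $G(f)=\int Q_f$.
By \eqref{eq:rayleigh}, $\lambda$ is concave and
$|\lambda(f)-\lambda(g)|\le\|I(f-g)\|_\infty$.

(d) Substitution and uniqueness give $S(Rf)=RS(f)$.
\end{proof}

\section{Risk-neutral control of the steady Burgers' equation}
\label{sec:problem}

Fix $\alpha>0$. Let $\xi$ be a random element of $L^2$ with distribution $P$, and
let $\xi^1,\xi^2,\ldots$ be independent copies. We study the problem
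\begin{equation}
\label{eq:ocp}
\min_{u\in\Uad}\ F(u)=\E[J(\xi+u)]+(\alpha/2)\|u\|_2^2
\end{equation}
and the SAA problem
\begin{equation}
\label{eq:saa}
\min_{u\in\Uad}\ \hat F_N(u)=\frac1N\sum_{i=1}^NJ(\xi^i+u)+(\alpha/2)\|u\|_2^2 .
\end{equation}
Their optimal values are $\vartheta^*$ and $\hat\vartheta_N^*$. A number $B>0$
specifies the class of problems.

\begin{assumption}
\label{ass:class}
The set $\Uad\subset L^2$ is nonempty, closed, and convex. The support $\Xi$ of
$P$ is bounded in $L^2$. For all $\xi\in\Xi$ and $u\in\Uad$, we have
$\|\xi+u\|_1\le B$.
\end{assumption}

This is the example in \cite[Sect.~4.2]{Milz2023} with constant viscosity, target
$y_d=1$, and control on all of $(0,1)$. The uniqueness of the state, which is a
hypothesis there, holds by Lemma~\ref{lem:state}. Lemma~\ref{lem:modulus}(a) below
shows that $J$ is weakly sequentially continuous on $L^2$. Hence \eqref{eq:ocp}
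and \eqref{eq:saa} have solutions, and the consistency theorem of \cite{Milz2023}
applies to every problem in our class.

An \emph{estimator} is a mapping from $(L^2)^N$ to $\Uad$, evaluated at
$(\xi^1,\ldots,\xi^N)$. It may depend on $\kappa$, $\alpha$, and $\Uad$, but not on
$P$, and its computational cost is unrestricted. Let $\hat u_N$ be any estimator
that selects a solution to \eqref{eq:saa}. We define
\begin{align*}
\Eval(\kappa,N)&=\sup_{\Uad,P}\E|\hat\vartheta_N^*-\vartheta^*|,\\
\Esaa(\kappa,N)&=\sup_{\Uad,P}\E[F(\hat u_N)-\vartheta^*],\\
\Emin(\kappa,N)&=\sup_{\Uad}\,\inf_{\tilde u_N}\,\sup_P\,
\E[F(\tilde u_N)-\vartheta^*].
\end{align*}
The suprema are subject to Assumption~\ref{ass:class}, and the infimum is over all
estimators. Thus $\Emin\le\Esaa$. For a nonmeasurable estimator, $\E$ denotes the
outer expectation. This causes no difficulty, because our upper bounds use
measurable majorants and our examples have finite support.

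\begin{theorem}
\label{thm:main}
There are constants $C,\kappa_0>0$, depending only on $B$ and $\alpha$, with the
following property. If $0<\kappa\le\kappa_0$ and $\mathcal E$ is any of $\Eval$,
$\Esaa$, and $\Emin$, then
\begin{align}
\mathcal E(\kappa,N)&\le2\big(\sqrt B-8\kappa\ln N\big)_++C\sqrt\kappa
&&\text{for all }N\ge\kappa^{-2},\label{eq:upper}\\
\mathcal E(\kappa,N)&\ge2\big(\sqrt B-8\kappa\ln N\big)_+-C\sqrt\kappa
&&\text{for all }N\ge1.\label{eq:lower}
\end{align}
\end{theorem}

In particular, for fixed $\varepsilon\in(0,2\sqrt B)$, the least $N$ with
$\mathcal E(\kappa,N)\le\varepsilon$ satisfies
\[
\kappa\ln N=\frac{2\sqrt B-\varepsilon}{16}+O(\sqrt\kappa).
\]
The next theorem covers arbitrarily small tolerances.

\begin{theorem}
\label{thm:rate}
There is a constant $C$, depending only on $B$ and $\alpha$, such that for all
$\kappa\in(0,1]$ and $N\in\mathbb N$, each of the three errors satisfies
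\[
\mathcal E(\kappa,N)\le
C\kappa^{-5/8}\Big(\frac{\exp(\sqrt B/(8\kappa))}{N}\Big)^{1/2}.
\]
\end{theorem}

By \eqref{eq:lower}, the number $\sqrt B/8$ in this estimate cannot be decreased.
In the rest of this section we prove \eqref{eq:upper} and Theorem~\ref{thm:rate}.
The letter $C$ denotes positive constants that depend only on $B$ and $\alpha$.

\subsection{Stability estimates}

Throughout this subsection, $f,g\in L^2$ satisfy $\|f\|_1\le B$ and
$\|g\|_1\le B$. We set
\[
w=S(f)-S(g),\qquad v=\tfrac12\big(S(f)+S(g)\big),
\]
and
\[
D=\max_{0\le t_1\le t_2\le t_3\le t_4\le1}
\min\Big\{\int_{t_1}^{t_2}v,\ -\int_{t_3}^{t_4}v\Big\}\ \ge0 .
\]
The number $D$ measures how strongly the flow $v$ converges toward an interior
point. It controls the size of the adjoint state.

\begin{lemma}
\label{lem:adjoint}
We have $|J(f)-J(g)|\le C\kappa^{-5}\eu^{D/\kappa}|f-g|_*$.
\end{lemma}

\begin{proof}
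We first construct a solution to
\begin{equation}
\label{eq:adjoint}
-\kappa z''-vz'=v-1,\qquad z(0)=z(1)=0 .
\end{equation}
Let $p=\exp(-Iv/\kappa)$ and $z_1(x)=(Ip)(x)/(Ip)(1)-x$. Then
$-\kappa z_1''-vz_1'=v$, $z_1(0)=z_1(1)=0$, and $\|z_1'\|_1\le2$.
Define $z_0$ by $z_0(0)=0$ and
\[
z_0'(x)=\frac1\kappa\int_x^{x_0}\exp\Big(\frac1\kappa\int_x^tv\Big)\,\du t .
\]
By the intermediate value theorem, we can choose $x_0\in(0,1)$ such that
$z_0(1)=0$. We have $-\kappa z_0''-vz_0'=1$, and $z_0'$ changes sign only at
$x_0$. Hence
\[
\frac\kappa2\|z_0'\|_1
=\iint_{0<x<t<x_0}\exp\Big(\frac1\kappa\int_x^tv\Big)
=\iint_{x_0<t<x<1}\exp\Big(-\frac1\kappa\int_t^xv\Big).
\]
By the definition of $D$, at least one of the two integrands is bounded by
$\eu^{D/\kappa}$ on its whole domain. Thus $z=z_1-z_0$ solves \eqref{eq:adjoint},
and $\|z'\|_1\le3\kappa^{-1}\eu^{D/\kappa}$.

Lemma~\ref{lem:state}(b) and \eqref{eq:state} give $\|v\|_\infty\le C$,
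$\|v'\|_\infty\le C\kappa^{-1}$, and $\|v''\|_1\le C\kappa^{-2}$.
From \eqref{eq:adjoint} we obtain
\begin{gather*}
\kappa z''=1-v(1+z'),\qquad \kappa z'''=-v'(1+z')-vz'',\\
\kappa z''''=-v''(1+z')-2v'z''-vz''' .
\end{gather*}
Since $z'$ has a zero, the first identity gives
$\|z'\|_\infty\le\|z''\|_1\le C\kappa^{-2}\eu^{D/\kappa}$.
The three identities then give, in turn,
\[
\|z''\|_\infty\le C\kappa^{-3}\eu^{D/\kappa},\qquad
\|z'''\|_\infty\le C\kappa^{-4}\eu^{D/\kappa},\qquad
\|z''''\|_1\le C\kappa^{-5}\eu^{D/\kappa}.
\]
Finally, $-\kappa w''+(vw)'=f-g$, so that
\[
J(f)-J(g)=\int(v-1)w=\int(f-g)z .
\]
With $d=f-g$, four integrations by parts turn the last integral into
\[
-(I^2d)(1)z'(1)+(I^3d)(1)z''(1)-(I^4d)(1)z'''(1)+\int(I^4d)z'''' .
\]
This proves the estimate.
\end{proof}

The following inequality determines the constants in Theorem~\ref{thm:main}.

\begin{lemma}
\label{lem:tradeoff}
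We have $4D+\|w\|_1\le2\sqrt B+4\kappa+6\|I(f-g)\|_\infty^{1/2}$.
\end{lemma}

\begin{proof}
Let $\eta=2\|I(f-g)\|_\infty$, so that $\|Q_f-Q_g\|_\infty\le\eta$. Let $x_1\le x_2$
be the first and the last point of $[0,1]$ at which $\min\{Q_f,Q_g\}\le0$. They
exist by Lemma~\ref{lem:state}(b).

We begin with the outer intervals. On $[0,x_1)$, both $Q_f$ and $Q_g$ are
positive. By \eqref{eq:riccati}, $\phi_f$ and $\phi_g$ are nondecreasing there.
Hence $S(f)\le0$ and $S(g)\le0$, and thus $v\le-|w|/2$. Since
$\kappa w'=vw-(Q_f-Q_g)$, we obtain $\kappa|w|'\le\eta-w^2/2$ almost everywhere on
$[0,x_1]$. With $w(0)=0$, this gives $|w|\le\sqrt{2\eta}$ on $[0,x_1]$. By
reflection, $v\ge0$ and $|w|\le\sqrt{2\eta}$ on $[x_2,1]$.

Suppose that $D>0$ and that $t_1,\ldots,t_4$ attain it. The signs of $v$ just
found imply $x_1<t_2\le t_3<x_2$. They also imply $D\le\int_{x_1}^{t_2}|v|$ and
$D\le\int_{t_3}^{x_2}|v|$. Therefore
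\begin{equation}
\label{eq:Dinner}
2D\le\int_{x_1}^{x_2}|v|,
\end{equation}
which is also true if $D=0$.

We turn to the inner interval. We have $Q_f\le\eta$ at $x_1$ and $x_2$, and the
total variation of $Q_f$ is at most $B$. Hence $2Q_f\le b^2$ on $[x_1,x_2]$, where
$b=\sqrt{B+2\eta}$. Let $y=S(f)$. At points of $[x_1,x_2]$ with $|y|>b$,
\[
\kappa y'\ge(y^2-b^2)/2\ge b(|y|-b).
\]
So $\bar y=\operatorname{sign}(y)(|y|-b)_+$ satisfies $\kappa\bar y'\ge b|\bar y|$
almost everywhere on $[x_1,x_2]$. Lemma~\ref{lem:state}(b) gives
$\|\bar y\|_\infty\le(\sqrt2-1)b\le b/2$. Integration yields
$\int_{x_1}^{x_2}(|y|-b)_+\le\kappa$. The same holds for $S(g)$. Consequently,
\[
\int_{x_1}^{x_2}\big(|v|+\tfrac12|w|\big)
=\int_{x_1}^{x_2}\max\{|S(f)|,|S(g)|\}\le b+2\kappa .
\]
Together with \eqref{eq:Dinner} and the outer bound on $w$, this gives
$4D+\|w\|_1\le2\sqrt B+4\kappa+3\sqrt{2\eta}$.
\end{proof}

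\begin{lemma}
\label{lem:modulus}
The following estimates hold.
\begin{enumerate}
\item $|J(f)-J(g)|\le C\kappa^{-5}\exp(\sqrt B/(2\kappa))\,|f-g|_*$.
\item If $\|I(f-g)\|_\infty\le\kappa$ and $|f-g|_*\le\eu^{-\theta/\kappa}$ for some
$\theta\ge0$, then
\[
|J(f)-J(g)|\le2(\sqrt B-2\theta)_++C\sqrt\kappa .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\|I(f-g)\|_\infty\le\kappa^2$, then Lemma~\ref{lem:tradeoff} gives
$D\le\sqrt B/2+5\kappa/2$, and Lemma~\ref{lem:adjoint} gives the claim. In
general, we divide the segment from $f$ to $g$ into pieces of this kind and add
the estimates.

(b) If $D\le\theta-6\kappa\ln(1/\kappa)$, then Lemma~\ref{lem:adjoint} gives
$|J(f)-J(g)|\le C\kappa$. Otherwise Lemma~\ref{lem:tradeoff} gives
$\|w\|_1\le2\sqrt B-4\theta+C\sqrt\kappa$. By \eqref{eq:J} and
Lemma~\ref{lem:state}(c), $|J(f)-J(g)|\le\|w\|_1+2\kappa$.
\end{proof}

\subsection{Upper bounds for SAA optimal values and SAA solutions}

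Let Assumption~\ref{ass:class} hold. For $\xi\in\Xi$ and $u\in\Uad$,
Lemma~\ref{lem:state}(b) gives
\[
0\le J(\xi+u)\le M:=\tfrac12(1+\sqrt{2B})^2 .
\]
Let $u_0$ be the element of $\Uad$ with least norm. Then
$\|u\|_2^2\ge\|u_0\|_2^2+\|u-u_0\|_2^2$ for $u\in\Uad$. Comparison with $u_0$ shows
that all solutions to \eqref{eq:ocp} and \eqref{eq:saa} lie in
\[
\Vad=\{\,u\in\Uad:\ \|u-u_0\|_2^2\le2M/\alpha\,\}.
\]

\begin{lemma}
\label{lem:cover}
Let $\varepsilon\in(0,1]$. The set $\Vad$ has a partition into at most
$\exp(C\varepsilon^{-1/4})$ sets of diameter at most $\varepsilon$ for
$|\cdot|_*$. It also has a partition into at most $\exp(C/\varepsilon)$ sets of
diameter at most $\varepsilon$ for $\|I(\cdot)\|_\infty$.
\end{lemma}

\begin{proof}
The sets $I^4(\Vad-u_0)$ and $I(\Vad-u_0)$ are bounded by $C$ in $H^4$ and $H^1$,
respectively. We apply the covering estimate from Section~\ref{sec:notation}. The
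two scalar terms in $|\cdot|_*$ increase the first count by a factor of at most
$C\varepsilon^{-2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
Let $L=\kappa^{-5}\exp(\sqrt B/(2\kappa))$. By Lemmas~\ref{lem:modulus}(a)
and~\ref{lem:cover}, the class $\{J(\cdot+u):u\in\Vad\}$ of functions on $\Xi$
satisfies $\ln\mathcal N(\varepsilon)\le C(1+L/\varepsilon)^{1/4}$. Hence
\eqref{eq:dudley} gives
\[
\E\sup_{u\in\Vad}|\hat F_N(u)-F(u)|\le CL^{1/8}N^{-1/2}.
\]
Both $|\hat\vartheta_N^*-\vartheta^*|$ and $F(\hat u_N)-\vartheta^*$ are at most
twice this supremum.
\end{proof}

\begin{proof}[Proof of \eqref{eq:upper}]
Let $N\ge\kappa^{-2}$. We take the first partition in Lemma~\ref{lem:cover} with
$\varepsilon=(\kappa N)^{-4}$ and the second with $\varepsilon=\kappa$. Since
$1/\kappa\le\kappa N$, their common refinement has at most $\exp(C\kappa N)$
nonempty members $V_l$. We apply Lemma~\ref{lem:modulus}(b) with
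$\theta=4\kappa\ln(\kappa N)$. For each $\xi\in\Xi$, the oscillation of
$J(\xi+\cdot)$ on $V_l$ is at most
\[
\omega=2(\sqrt B-8\kappa\ln N)_++C\sqrt\kappa .
\]
The functions $J_l(\xi)=\inf_{u\in V_l}J(\xi+u)$ are upper semicontinuous and take
values in $[0,M]$. Let $u^*$ solve \eqref{eq:ocp}, and define
\[
Z=\max_l\Big|\frac1N\sum_{i=1}^NJ_l(\xi^i)-\E[J_l(\xi)]\Big|,
\qquad Z'=|\hat F_N(u^*)-F(u^*)| .
\]
By \eqref{eq:dudley}, $\E[Z+Z']\le C\sqrt\kappa$. For $u\in V_l$, we have
\[
F(u)\le\E[J_l(\xi)]+\omega+(\alpha/2)\|u\|_2^2\le\hat F_N(u)+\omega+Z .
\]
Therefore
\[
\vartheta^*\le F(\hat u_N)\le\hat\vartheta_N^*+\omega+Z
\le\vartheta^*+\omega+Z+Z' .
\]
So $|\hat\vartheta_N^*-\vartheta^*|$ and $F(\hat u_N)-\vartheta^*$ are both at most
$\omega+Z+Z'$. Taking expectations completes the proof.
\end{proof}

\section{Examples}
\label{sec:examples}

We construct a balanced shock and a family of perturbations that move it. We then
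use them in two examples. The first proves \eqref{eq:lower}, and the second has
small, smooth data.

\subsection{Perturbations of a balanced shock}
\label{subsec:shock}

Fix a smooth, nondecreasing function $\sigma$ with $\sigma=0$ on $(-\infty,1]$ and
$\sigma=1$ on $[2,\infty)$. Let $a$ belong to a fixed compact subset of
$(0,\infty)$, and let $\sqrt\kappa\le\delta\le1/8$. Constants may now depend on
this subset and on the fixed cutoff functions, and $\kappa$ is assumed to be
sufficiently small. We define
\[
y_0(x)=a\,\sigma\Big(\frac x\delta\Big)\sigma\Big(\frac{1-x}\delta\Big)
\tanh\Big(\frac{a(1-2x)}{4\kappa}\Big),
\qquad f_0=-\kappa y_0''+y_0y_0',
\]
and $D_0=\int_0^{1/2}y_0$. Both functions are antisymmetric, and $y_0$ vanishes on
\[
W=[0,\kappa]\cup[1-\kappa,1].
\]

\begin{lemma}
\label{lem:base}
We have
\[
\|f_0\|_1\le a^2+C\kappa/\delta,\qquad
\|f_0\|_\infty\le a^2\|\sigma'\|_\infty/\delta+C\kappa/\delta^2,\qquad
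2D_0\ge a(1-4\delta)-4\kappa .
\]
\end{lemma}

\begin{proof}
On $[2\delta,1-2\delta]$ we have $-\kappa y_0'+y_0^2/2=a^2/2$, and so $f_0=0$. On
$[0,2\delta]$, the hyperbolic tangent differs from $1$ by at most
$C\kappa^{-2}\eu^{-a/(4\kappa)}$ in the $C^2$-norm. Hence, uniformly on this
interval,
\[
f_0(x)=a^2\delta^{-1}(\sigma\sigma')(x/\delta)
-\kappa a\delta^{-2}\sigma''(x/\delta)+O(\kappa).
\]
The first term is nonnegative and has integral $a^2/2$. Antisymmetry gives the two
bounds on $f_0$. The bound on $D_0$ follows from
$a\int_0^\infty(1-\tanh(at/(2\kappa)))\,\du t=2\kappa\ln2$.
\end{proof}

Lowering the potential $If$ slightly near one end of the domain moves the shock
toward the other end. The displacement depends only on the logarithm of the
perturbation's size.

\begin{lemma}
\label{lem:tip}
Let $w$ and $q$ be smooth with compact support in the interior of $W$. Suppose
that $\|w\|_\infty\le1$, $q\ge0$, $q\not\equiv0$, and that
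\begin{equation}
\label{eq:perturbed}
f=f_0-\kappa w''+(\tfrac12w^2-q)'
\end{equation}
satisfies $\|f\|_1\le B$. Let $q_L=\int_0^\kappa q$ and $q_R=\int_{1-\kappa}^1q$.
There is a constant $C_0$ such that the following holds for all sufficiently small
$\kappa$, uniformly in $w$ and $q$.
\begin{enumerate}
\item If $q_R\le\kappa^2q_L$, then $T(f)\ge2D_0+2\kappa\ln q_L-C_0\kappa$.
\item If $q_L\le\kappa^2q_R$, then $-T(f)\ge2D_0+2\kappa\ln q_R-C_0\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $Rf$ has the form \eqref{eq:perturbed} with $Rw$ and $q(1-\cdot)$. By
Lemma~\ref{lem:state}(d), it suffices to prove (a).

Let $\tilde f=f+q'$. Since $y_0w=0$, we have $S(\tilde f)=y_0+w$. Define
\[
p=\phi_{\tilde f}^2=\exp(-I(y_0+w)/\kappa),\qquad \psi=\phi_f/\phi_{\tilde f}>0 .
\]
The function $Iy_0$ is nonnegative, vanishes on $W$, and is at least $D_0-a\kappa$
for $|x-1/2|\le\kappa$. Also $|Iw|\le2\kappa$. Hence
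\begin{equation}
\label{eq:weight}
p\le\eu^2\ \text{ on }[0,1],\qquad p\ge\eu^{-2}\ \text{ on }W,\qquad
p(x)\le C\eu^{-D_0/\kappa}\ \text{ for }|x-\tfrac12|\le\kappa .
\end{equation}
We have $2\kappa\psi'/\psi=y_0+w-S(f)$, and the right-hand side is bounded by $C$.
Thus $\max\psi\le C\min\psi$ on each of the two intervals of $W$. Integrating the
same identity gives
\begin{equation}
\label{eq:Tpsi}
T(f)=\int w+2\kappa\ln\frac{\psi(0)}{\psi(1)} .
\end{equation}

Since $If=I\tilde f-q$, testing \eqref{eq:rayleigh} with a multiple of
$\phi_{\tilde f}$ gives
\[
\nu:=\lambda(\tilde f)-\lambda(f)\ge\frac{\int qp}{\int p}\ge\eu^{-4}q_L>0 .
\]
By \eqref{eq:riccati}, $2\kappa^2(p\psi')'=(\nu-q)p\psi$ and $\psi'(1)=0$. As $q$
vanishes outside $W$, we obtain for $x\in[\kappa,1-\kappa]$,
\[
-2\kappa^2p(x)\psi'(x)\ge\int_{1-\kappa}^1(\nu-q)p\psi
\ge(C^{-1}\kappa q_L-Cq_R)\psi(1)\ge(2C)^{-1}\kappa q_L\psi(1).
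\]
The last step uses $q_R\le\kappa^2q_L$ and the smallness of $\kappa$. In
particular, $\psi$ decreases on $[\kappa,1-\kappa]$. Using \eqref{eq:weight} once
more, we find that
\[
C\psi(0)\ge\psi(\kappa)\ge\int_{1/2-\kappa}^{1/2+\kappa}(-\psi')
\ge C^{-1}q_L\eu^{D_0/\kappa}\psi(1).
\]
We insert this into \eqref{eq:Tpsi} and use $|\int w|\le2\kappa$.
\end{proof}

We now define the perturbations. Fix $\chi\in C_c^\infty(0,1)$ with
$\int\chi^2=1$, extended by zero. Given $m\in\mathbb N$ and $A>0$, let
$h=\kappa/m$. For $k=1,\ldots,m$, define
\begin{equation}
\label{eq:bumps}
w_k(x)=h^2\chi(x/h-k+1),\qquad
g_k=-\kappa Aw_k''+\big(\tfrac12A^2w_k^2-\kappa^2A(Rw_k)^2\big)' .
\end{equation}
The functions $w_k$ are supported in disjoint subintervals of $(0,\kappa)$ of
length $h$. They satisfy $\int w_k^2=h^5$ and
$\|w_k^{(i)}\|_\infty=h^{2-i}\|\chi^{(i)}\|_\infty$. We set
\begin{equation}
\label{eq:gamma}
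\gamma=2D_0+2\kappa\ln(\kappa^2Ah^5)-C_0\kappa .
\end{equation}
In both examples $q_R=\kappa^2Ah^5$. Case (a) of Lemma~\ref{lem:tip} then gives
$T\ge\gamma$, and case (b) gives $T\le-\gamma$.

\subsection{Problems that attain the upper bound}

\begin{proof}[Proof of \eqref{eq:lower}]
Given $N$, we choose
\[
n=\lceil N/\kappa\rceil,\quad K=\lceil\kappa^{-5}\rceil,\quad m=nK,\quad
A=1/h,\quad\delta=\sqrt\kappa,\quad a^2=B-C_1\sqrt\kappa .
\]
The constant $C_1$ is fixed below, and we take $\kappa$ so small that
$a^2\in[B/4,B]$. Since $h\ge\kappa^7/(4N)$, Lemma~\ref{lem:base} gives
\[
\gamma\ge\sqrt B-8\kappa\ln N-C\sqrt\kappa .
\]
It therefore suffices to show that $\Eval$ and $\Emin$ are at least
$2\gamma-C\kappa$ when $\gamma>0$.

The scenarios are the distinct functions $\xi_k=f_0+g_k$. The feasible set is the
polytope
\[
\Uad=\Big\{\,u_s:\ s\in[0,1]^m,\ \sum_{l=1}^ms_l\le n\,\Big\},
\qquad u_s=-\kappa\sum_{l=1}^ms_lw_l'' .
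\]
The mapping $s\mapsto u_s$ is injective. We have $\|g_k\|_1\le C\kappa$ and
$\|u_s\|_\infty\le C\kappa$. Hence $\|\xi_k+u_s\|_1\le a^2+C\sqrt\kappa$, with $C$
uniform in $a^2\in[B/4,B]$. We choose $C_1$ so large that this is at most $B$. Then
Assumption~\ref{ass:class} holds for every distribution on
$\{\xi_1,\ldots,\xi_m\}$.

The function $\xi_k+u_s$ has the form \eqref{eq:perturbed} with
\[
w=Aw_k+\sum_ls_lw_l,\qquad
q=As_kw_k^2+\frac12\sum_ls_l^2w_l^2+\kappa^2A(Rw_k)^2 .
\]
Here $\|w\|_\infty\le Ch\le1$, and
\[
q_L=h^4\Big(s_k+\frac h2\sum_ls_l^2\Big),\qquad q_R=\kappa^2h^4,\qquad
h\sum_ls_l^2\le hn\le\kappa^6 .
\]
We call the index $k$ \emph{active} for $u_s$ if $s_k>\kappa^4/2$. Each feasible
control has at most $2n\kappa^{-4}\le2\kappa m$ active indices.
Lemma~\ref{lem:tip} gives
\[
T(\xi_k+u_s)\ge\gamma\ \text{ if }s_k=1,\qquad
T(\xi_k+u_s)\le-\gamma\ \text{ if $k$ is not active}.
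\]
Let $J_0=1/2+G(f_0)$. By \eqref{eq:J} and Lemma~\ref{lem:state}(c), the cost
$J(\xi_k+u_s)+(\alpha/2)\|u_s\|_2^2$ differs from $J_0-T(\xi_k+u_s)$ by at most
$C\kappa$. Since $|T|\le\sqrt{2B}$, every distribution $P$ on the scenarios
satisfies
\begin{align}
F(u_s)&\le J_0-\gamma+C\kappa
\quad\text{if $s_k=1$ whenever $P(\{\xi_k\})>0$},\label{eq:good}\\
F(u_s)&\ge J_0+\gamma-C\kappa-C\,P(\{\xi_k:k\text{ is active for }u_s\}).
\label{eq:bad}
\end{align}

To bound $\Eval$, let $P$ be uniform on all scenarios. Then \eqref{eq:bad} gives
$\vartheta^*\ge J_0+\gamma-C\kappa$. Since $N\le n$, the indicator vector of the
sampled indices defines a feasible control. Applying \eqref{eq:good} to the
empirical distribution gives $\hat\vartheta_N^*\le J_0-\gamma+C\kappa$ for every
sample. Hence $\Eval\ge2\gamma-C\kappa$.

To bound $\Emin$, divide the indices into $n$ blocks of size $K$. Choose one index
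from each block, independently and uniformly, and let $P$ be uniform on the $n$
chosen scenarios. For every choice, \eqref{eq:good} gives
$\vartheta^*\le J_0-\gamma+C\kappa$. Fix an estimator and condition on the sample.
The estimator's active indices are then determined. At most $N$ blocks have been
visited, and the chosen index in each other block is still uniformly distributed.
The expected number of chosen indices that are active is therefore at most
\[
N+2\kappa m/K\le3\kappa n .
\]
By \eqref{eq:bad}, the average of $\E[F(\tilde u_N)]$ over the choices is at least
$J_0+\gamma-C\kappa$. So some choice has
$\E[F(\tilde u_N)-\vartheta^*]\ge2\gamma-C\kappa$.
\end{proof}

\subsection{A strongly convex problem with small, smooth forcing}

In the preceding example, the feasible set depends on $\kappa$ and $N$, and the
forcings have large $L^2$-norms. Neither feature is needed for an exponential
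lower bound. In the next example the control itself creates the shock.

\begin{theorem}
\label{thm:smooth}
Let $\alpha>0$, $r\in(0,\infty]$, $\ell\in\mathbb N$, and
\[
\Uad=\{\,u\in L^2:\ Ru=u,\ \|u\|_\infty\le r\,\}.
\]
Let $\mathscr P_\kappa$ be the set of finitely supported distributions on
$\{\xi:\|\xi\|_{C^\ell[0,1]}\le\kappa\}$. There are constants $c,\kappa_0>0$,
depending only on $\alpha$, $r$, and $\ell$, such that the following holds for
$0<\kappa\le\kappa_0$.
\begin{enumerate}
\item For some $P\in\mathscr P_\kappa$, the function $F$ is $\alpha$-strongly
convex on $\Uad$, with minimizer $u^*$, and the following is true for each
$N\le\eu^{c/\kappa}$. With probability at least $1-\eu^{-c/\kappa}$, we have
$\hat\vartheta_N^*\le\vartheta^*-c$, and every solution $\hat u_N$ to
\eqref{eq:saa} satisfies $\|\hat u_N-u^*\|_2\ge c$.
\item For each $N\le\eu^{c/\kappa}$ and each estimator $\tilde u_N$, there is
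$P\in\mathscr P_\kappa$ with $\E[F(\tilde u_N)-\vartheta^*]\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
We use Section~\ref{subsec:shock} with $B=1$ and $\delta=1/8$. Let
$C_\sigma=8\|\sigma'\|_\infty$. Fix $a\in(0,1/2]$ so small that
\begin{equation}
\label{eq:a}
C_\sigma a^2<r,\qquad a^2/2+(\alpha/2)C_\sigma^2a^4<a/8 .
\end{equation}
We choose
\[
t=\frac{a}{16(\ell+6)},\qquad m=\lceil\eu^{t/\kappa}\rceil,\qquad A=h^{\ell+1}.
\]
By \eqref{eq:gamma} and Lemma~\ref{lem:base},
$\liminf_{\kappa\to0}\gamma\ge a/2-a/8$. For small $\kappa$, we thus have
$\gamma\ge a/4$ and $\|g_k\|_{C^\ell[0,1]}\le Ch\le\kappa$. The scenarios are
\[
\xi_{k,1}=g_k,\qquad \xi_{k,0}=Rg_k,\qquad k=1,\ldots,m .
\]
For $u\in\Uad$, we have $Rg_k+u=R(g_k+u)$. Lemma~\ref{lem:state}(d) gives
\begin{equation}
\label{eq:labels}
J(\xi_{k,\tau}+u)=\tfrac12+G(g_k+u)-(2\tau-1)T(g_k+u),\qquad\tau\in\{0,1\}.
\end{equation}

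For $s\in\{0,1\}^m$, define
\[
w^s=\sum_{l=1}^ms_l(w_l+Rw_l),\qquad
u_s=f_0-\kappa(w^s)''+\big(\tfrac12(w^s)^2\big)' .
\]
The control $u_s$ is antisymmetric, and $\|u_s-f_0\|_\infty\le C\kappa$. By
Lemma~\ref{lem:base}, $\|u_s\|_\infty\le C_\sigma a^2+C\kappa$. For small $\kappa$,
we therefore have $u_s\in\Uad$ and $\|g_k+u_s\|_1\le1$. The function $g_k+u_s$ has
the form \eqref{eq:perturbed} with
\[
w=w^s+Aw_k,\qquad q=s_kAw_k^2+\kappa^2A(Rw_k)^2 .
\]
Here $\|w\|_\infty\le1$, $q_L=s_kAh^5$, and $q_R=\kappa^2Ah^5$. Hence
Lemma~\ref{lem:tip} gives $(2s_k-1)T(g_k+u_s)\ge a/4$. Lemma~\ref{lem:state}(c)
gives $G(g_k+u_s)\le a^2/2+C\kappa$. With \eqref{eq:a} and \eqref{eq:labels}, we
conclude that for small $\kappa$,
\begin{equation}
\label{eq:fit}
J(\xi_{k,s_k}+u_s)+(\alpha/2)\|u_s\|_2^2\le\tfrac12-a/8
\quad\text{for all $s$ and $k$}.
\end{equation}

(a) Let $P$ be uniform on all $2m$ scenarios. By \eqref{eq:labels},
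\[
F(u)=\frac12+\frac1m\sum_{k=1}^mG(g_k+u)+\frac\alpha2\|u\|_2^2
\quad\text{for }u\in\Uad .
\]
This function is $\alpha$-strongly convex by Lemma~\ref{lem:state}(c), and
$\vartheta^*\ge1/2$. Lemma~\ref{lem:state}(b) gives $F(0)\le1/2+\kappa$, so that
$\|u^*\|_2^2\le2\kappa/\alpha$.

Let $N\le\eu^{t/(3\kappa)}$. The sampled indices $k$ are distinct with probability
at least $1-N^2/m\ge1-\eu^{-t/(3\kappa)}$. On this event there is a vector $s$ such
that every sample has the form $\xi_{k,s_k}$. Then \eqref{eq:fit} gives
$\hat\vartheta_N^*\le1/2-a/8$. On the other hand, \eqref{eq:J} and
Lemma~\ref{lem:state}(b) give
\[
\hat F_N(u)\ge\tfrac12-\sqrt{2(\kappa+\|u\|_2)}\quad\text{for all }u\in\Uad .
\]
Hence every SAA solution has norm at least $a^2/128-\kappa$. For small $\kappa$,
its distance from $u^*$ is at least $a^2/256$.

(b) Choose $s\in\{0,1\}^m$ uniformly, and let $P$ be uniform on
$\{\xi_{k,s_k}:k=1,\ldots,m\}$. For every $s$, \eqref{eq:fit} gives
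$\vartheta^*\le1/2-a/8$. Condition on the sample. If the index $k$ has not been
drawn, then $s_k$ is still uniformly distributed. By \eqref{eq:labels}, the
conditional mean of $J(\xi_{k,s_k}+\tilde u_N)$ is then at least $1/2$. Since
$J\ge0$, the average of $\E[F(\tilde u_N)]$ over $s$ is at least $(1-N/m)/2$. For
$N\le\eu^{t/(3\kappa)}$ and small $\kappa$, some $s$ therefore has
$\E[F(\tilde u_N)-\vartheta^*]\ge a/16$.

Both assertions follow with $c=\min\{t/3,a^2/256\}$.
\end{proof}

For finite $r$, these problems satisfy Assumption~\ref{ass:class} with $B=r+1$. In
part (a), strong convexity gives $\E\|\hat u_N-u^*\|_2^2\le(2/\alpha)\Esaa$.
Theorem~\ref{thm:rate} therefore shows that the order $1/\kappa$ of the exponent in
Theorem~\ref{thm:smooth} is optimal.

The antisymmetry constraint can be removed if the target is random and is observed
as part of each sample. Let the scenario $(k,\tau)$ consist of the forcing $g_k$
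and the constant target $2\tau-1$. Its tracking cost equals the right-hand side of
\eqref{eq:labels} for every $u\in L^2$. The same proof then gives (a) and (b) for
the box $\{\|u\|_\infty\le r\}$ and for $\Uad=L^2$.

\section{Discussion}
\label{sec:discussion}

Our results show how far the consistency theorem of \cite{Milz2023} can be
quantified for Burgers' equation under Assumption~\ref{ass:class}. The Monte Carlo
rate holds, and its constant is exponential in $1/\kappa$ rather than in
$1/\kappa^2$. The remaining exponential factor cannot be removed by a better
analysis or by a different estimator. The threshold exponent $\sqrt B/8$ is the
product of two numbers. The number $\sqrt B/2$ is the largest sensitivity exponent
of a shock, and $1/4$ is the entropy exponent that corresponds to four derivatives
of the adjoint state. Theorem~\ref{thm:smooth} also shows that strong convexity of
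the expected cost does not protect the SAA method when the individual integrands
are nonconvex.

The results have four restrictions. First, the sharp constants refer to the
$L^1$-bound on the right-hand side and to the worst feasible set. For smooth
forcings we determine only the order of the exponent. Second, our lower bounds use
a restricted set of controls or a random target. We do not know the sample
complexity for plain box constraints with the deterministic target $1$. Third, the
hard distributions depend on $\kappa$ and have many atoms. They do not show that
the usual test problems with a few random parameters are hard. Fourth, we treat
global solutions of the steady one-dimensional problem. Corresponding results for
time-dependent or multidimensional flows would need further stability estimates.

\end{document}
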